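# Minimax accuracy of fluorescence-based state estimation for microbial consortia with a nonresonant steady state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the state of a continuous bioreactor can be recovered from sampled fluorescence measurements with Gaussian noise of size $\varepsilon$. We consider a consortium with known smooth growth laws, $m$ substrates, $p$ reporter colours and constant dilution rate $d$. It has a stable, nonresonant steady state whose growth modes are visible in the fluorescence, and the initial state ranges over a compact neighbourhood of this steady state within its basin. With $K=2\lceil m/p\rceil+1$ and $\nu_0$ the slowest relaxation rate, we prove that every estimator has worst-case error at least of order $\varepsilon^{1/K}e^{-dt}+\varepsilon e^{-\nu_0t}$ at time $t$. For generic growth laws, least squares on finitely many samples attains this order. The fastest convergence rate compatible with a noise-induced error linear in $\varepsilon$ is then exactly $dK/(K-1)$. Under the same assumptions, these orders are attained for the Monod law and for almost all double Monod laws.

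## I. Introduction

Conservation laws are a basic tool of bioreactor monitoring [2], [3]. Certain combinations of concentrations are unaffected by the reactions and relax at the dilution rate $d$. An observer can simulate them from an arbitrary initial guess and wait for the error to wash out.

Asswad, Cinquemani and Gouzé [1] build a Kalman filter on this principle for one species that synthesizes a fluorescent reporter, as a step toward microbial consortia. Whatever the gain, the error of their filter keeps a mode of rate $d$. The later observers of [4] also converge at a speed set by the reactor. Faster observers exist for one species with biogas measurements [5], and for some systems with more measurements than reactions [6]. To our knowledge, it has not been asked how much noisy fluorescence can reveal about the conservation variables of a consortium, and hence how much of the waiting can be avoided.

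Linearization cannot answer this, because conservation laws create a multiple eigenvalue and with it unobservable directions [3]. Fractional error exponents are known in other problems with singular information [8], [9], and [10] shows in general how an order of separation translates into a minimax rate. The closest result for state estimation is due to Baranowski [7]. He obtains the exponent $1/3$, with its exact constant under bounded noise, for a class of sampling schedules that make one direction unobservable. He leaves kernels of higher dimension open.

In this paper the kernel has dimension $m$, the number of substrates, and no sampling schedule removes it. Under conditions on the linearization stated in Sec. II, we show that with $p$ colours the error exponent is never better than $1/K$, where
$$K=2\lceil m/p\rceil+1, \tag{1}$$
and that it equals $1/K$ for generic growth laws. The number of species does not enter.

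The proofs combine three classical tools: Poincaré normal forms [11], the Borsuk–Ulam theorem, long used for lower bounds in approximation theory [12], and the dimension count behind generic observability [13], [14]. The new point is that the antipodal obstruction and the dimension count give the same order $K$.

Sec. II presents the model. Sec. III formulates the estimation problem and expands the fluorescence near the steady state. Sec. IV proves the lower bound and Sec. V the upper bound. Sec. VI treats Monod kinetics, and Sec. VII concludes.

## II. Model and properties

Let $s\in\mathbb R^m$, $e\in\mathbb R^q$ and $f\in\mathbb R^p$ be the concentrations of substrates, species and reporters. With $z=(s,e)$ and $x=(z,f)$, the model is
$$\dot z=Nr(z)+d(z_{\rm in}-z),\qquad \dot f=\Gamma r(z)-df, \tag{2}$$
$$r_i(z)=\mu_i(s)e_i,\qquad N=\begin{pmatrix}-Y\\ \operatorname{diag}(1-\alpha_i)\end{pmatrix},\qquad z_{\rm in}=(s_{\rm in},0).$$

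Here $d>0$ and $0\le\alpha_i<1$. The matrix $Y\in\mathbb R^{m\times q}$ describes uptake, with negative entries allowed for by-products. The matrix $\Gamma\in\mathbb R^{p\times q}$, of rank $p\geq1$, describes reporter synthesis, and several species may share a colour. The growth laws $\mu_i$ are $C^\infty$. All these data are known. The case $m=p=q=1$, $Y=1/\gamma$, $\Gamma=\alpha$ is the model of [1].

### A. Steady state

We assume that (2) has a steady state $x^*$ with positive entries, so that $(1-\alpha_i)\mu_i(s^*)=d$. Put
$$J=Dr(z^*),\quad V=\ker J,\quad A=NJ-dI,\quad \Lambda=\operatorname{diag}(e^*)D\mu(s^*)Y.$$
Then $JN=dI-\Lambda$. Since $\partial r/\partial e$ is invertible at $z^*$, taking the substrate component $\xi\mapsto\xi_s$ is an isomorphism from $V$ to $\mathbb R^m$.

Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $\Lambda$, with eigenvectors $b_i$. The Jacobian $A$ equals $-dI$ on $V$, and $ANb_i=-\lambda_iNb_i$. We call the $Nb_i$ the *growth modes*. For $j\in\mathbb N$ and $\beta\in\mathbb N^q$, let $\nu_{j\beta}=jd+\sum_i\beta_i\lambda_i$. Let $\Delta>0$ be the sampling period. We assume throughout:

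* **(A1) Stability.** $\operatorname{Re}\lambda_i>0$ for all $i$.
* **(A2) Nonresonance.** The numbers $e^{-\nu_{j\beta}\Delta}$ with $1\le j+|\beta|\le K$ are pairwise distinct.
* **(A3) Visible growth modes.** $\Gamma b_i\ne0$ for all $i$.

These conditions involve only the linearization and $\Delta$. Condition (A1) forces $q\le m$, and (A3) is automatic if $p=q$. For one species, the three conditions say that $\lambda_1/d$ is positive and is not a ratio of two integers in $\{1,\dots,K\}$. We write $\nu_0=\min(d,\operatorname{Re}\lambda_1,\dots,\operatorname{Re}\lambda_q)$.

### B. Conservation relations

By (A2), the $\lambda_i$ are distinct and differ from $d$. Hence $JN$ is invertible and $\mathbb R^{m+q}=V\oplus\operatorname{range}N$. Every $\zeta\in\mathbb R^{m+q}$ can be written uniquely as
$$\zeta=\xi+NW(\zeta),\qquad \xi\in V,\quad W(\zeta)=\sum_iw_ib_i,$$
with possibly complex $w_i$. We use the norm $\|\zeta\|^2=|\xi|^2+|w|^2$, for which $\langle A\zeta,\zeta\rangle\le-\nu_0\|\zeta\|^2$.

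Let $\Pi$ be the projection onto $V$ along $\operatorname{range}N$. Since $\Pi N=0$, the conservation variable $\sigma=\Pi(z-z^*)$ satisfies exactly
$$\sigma(t)=e^{-dt}\sigma(0). \tag{3}$$

## III. Observability and state estimation

### A. Estimation problem

The measurements are
$$y_k=f(k\Delta)+\varepsilon v_k,\qquad k=0,1,2,\dots,$$
where the $v_k$ are independent standard Gaussian vectors and $0<\varepsilon\le1$. The initial state lies in a known compact set $\mathcal X$, which is contained in the basin of attraction of $x^*$ and has $x^*$ in its interior. The minimax error at time $t$ is
$$\mathcal R(\varepsilon,t)=\inf_{\hat x}\ \sup_{x(0)\in\mathcal X}\mathbb E\,\|\hat x-x(t)\|.$$
The infimum is over all measurable functions of the entire infinite record, so lower bounds apply to smoothers as well as filters. Below, $c$ and $C$ are positive constants depending only on the model, $\Delta$ and $\mathcal X$.

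### B. Expansion of the fluorescence

Let $\tilde r(\zeta)=r(z^*+\zeta)-r(z^*)-J\zeta$, and let $L$ be the operator $(L\Psi)(\zeta)=D\Psi(\zeta)A\zeta$. We seek a polynomial map into $\mathbb R^q$,
$$\Psi(\zeta)=\sum_{2\le j+|\beta|\le K}\Psi_{j\beta}(\xi)\,w^\beta,$$
with $\Psi_{j\beta}$ homogeneous of degree $j$, such that
$$(L+\Lambda)\Psi=\tilde r(\zeta+N\Psi)+O(\|\zeta\|^{K+1}). \tag{4}$$

The real operator $L+\Lambda$ multiplies the $(j,\beta)$ term by $\Lambda-\nu_{j\beta}I$, which is invertible by (A2). The terms of degree $k$ on the right involve only terms of $\Psi$ of lower degree. Hence (4) has a unique solution, and it is real. In particular, the maps $P_k=\Psi_{k0}$ are given by
$$(\Lambda-kdI)P_k(\xi)=\Big[\tilde r\Big(\xi+N\sum_{2\le j<k}P_j(\xi)\Big)\Big]_{\text{degree }k}. \tag{5}$$

Define local coordinates $(\zeta,\chi)\in\mathbb R^{m+q}\times\mathbb R^p$ around $x^*$ by
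$$x=H(\zeta,\chi)=\big(z^*+\zeta+N\Psi(\zeta),\ \ f^*+\chi+\Gamma W(\zeta)+\Gamma\Psi(\zeta)\big).$$

**Lemma 1.** *For small $\zeta$, the solution starting at $H(\zeta,\chi)$ satisfies, for all $t\ge0$,*
$$x(t)=H(e^{At}\zeta,e^{-dt}\chi)+E(t,\zeta), \tag{6}$$
*where $E(t,0)=0$ and $\|D_\zeta E(t,\zeta)\|\le Ce^{-\nu_0t}\|\zeta\|^K$.*

*Proof.* Let $h=\tilde r(\zeta+N\Psi)-(L+\Lambda)\Psi$. Since $J\zeta=(L+d)W$, we have
$$r(z)-r(z^*)=(L+d)(W+\Psi)+h.$$
Substitution in (2) gives $\dot\zeta=A\zeta+g_1(\zeta)$ and $\dot\chi=-d\chi+g_2(\zeta)$, where
$$g_1=(I+ND\Psi)^{-1}Nh,\qquad g_2=\Gamma\big(h-D(W+\Psi)g_1\big).$$
Both maps are smooth and $O(\|\zeta\|^{K+1})$.

For a small initial value $\zeta$, we therefore have $\|\zeta(t)\|\le e^{-\nu_0t/2}\|\zeta\|$. Gronwall's lemma applied to the variational equation gives $\|D_\zeta\zeta(t)\|\le Ce^{-\nu_0t}$. Thus
$$\|D_\zeta[g_i(\zeta(t))]\|\le C\|\zeta\|^Ke^{-\nu_0t}e^{-K\nu_0t/2}.$$
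By variation of constants, $\zeta(t)-e^{At}\zeta$ and $\chi(t)-e^{-dt}\chi$ have the properties claimed for $E$. These properties pass to $E$ by the chain rule, since $H$ is a polynomial in $\zeta$ plus a linear function of $\chi$. ∎

The reporter component of (6) reads
$$f(t)=f^*+\chi e^{-dt}+\sum_i\Gamma b_i\,w_ie^{-\lambda_it}+\sum_{2\le j+|\beta|\le K}\Gamma\Psi_{j\beta}(\xi)w^\beta e^{-\nu_{j\beta}t}+E_f(t,\zeta). \tag{7}$$
The initial conservation variable $\xi=\sigma(0)$ is absent from the linear terms. It can be learned only from the higher harmonics.

## IV. Lower bound for arbitrary growth laws

**Theorem 1.** *Under (A1)–(A3), for all $t\ge0$ and $0<\varepsilon\le1$,*
$$\mathcal R(\varepsilon,t)\ge c\big(\varepsilon^{1/K}e^{-dt}+\varepsilon e^{-\nu_0t}\big).$$

*Proof.* We use Le Cam's two-point method [15]. Suppose that two solutions starting in $\mathcal X$ satisfy
$$\sum_{k\ge0}|f(k\Delta)-f'(k\Delta)|^2\le\varepsilon^2. \tag{8}$$
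The laws of their records have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Integrating the triangle inequality against the minimum of the two densities gives
$$\mathcal R(\varepsilon,t)\ge\tfrac14\|x(t)-x'(t)\|.$$

Consider the odd map
$$\xi\mapsto\big(\Gamma P_3(\xi),\Gamma P_5(\xi),\dots,\Gamma P_{K-2}(\xi)\big)$$
on the unit sphere of $V$. It has $p(\lceil m/p\rceil-1)\le m-1$ real components. The Borsuk–Ulam theorem [16] states that a continuous odd map $S^{m-1}\to\mathbb R^n$ with $n\le m-1$ has a zero. Let $\xi$ be such a zero, or any unit vector if $K=3$.

Start two solutions at $H(\pm\delta\xi,0)$. In the difference of their expansions (7), the terms of even degree cancel, and those of odd degree below $K$ vanish. Hence
$$|f(t)-f'(t)|\le C\delta^Ke^{-\nu_0t}\qquad(t\ge0).$$
Take $\delta=c\varepsilon^{1/K}$ with $c$ small. Then both initial states lie in $\mathcal X$ and (8) holds. By (3), the conservation variables differ by exactly $2\delta e^{-dt}$. This gives the first term.

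For the second term, choose a real vector $\zeta_0$ with $\|e^{At}\zeta_0\|=e^{-\nu_0t}$ for all $t$. Compare the constant solution $x^*$ with the solution starting at $H(c\varepsilon\zeta_0,0)$. By Lemma 1, for small $c$ their distance lies between two fixed positive multiples of $c\varepsilon e^{-\nu_0t}$. Decreasing $c$ ensures (8), and the claim follows. ∎

The outputs in this proof are close at all times. The same bound therefore holds, with another constant, for any sampling times $t_k$ with $\sum_ke^{-2\nu_0t_k}<\infty$.

## V. Optimal estimation for generic growth laws

### A. Nondegeneracy

Let $\mathbf 1_i$ denote the $i$th unit multi-index. We call $\mu$ *nondegenerate* if the following hold.

* **(N1)** The map $(\Gamma P_2,\dots,\Gamma P_K)$ is injective on $V$, and its differential is injective at every $\xi\ne0$.
* **(N2)** For each $i$, the linear maps $\Gamma\Psi_{1,l\mathbf 1_i}$, $1\le l\le K-1$, have no common zero in $V\setminus\{0\}$.

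Let $\theta_k$ be the homogeneous term of degree $k$ in the Taylor expansion of $\mu$ at $s^*$.

**Proposition 1.** *Fix the model data, including $\mu(s^*)$ and $D\mu(s^*)$, subject to (A1)–(A3), and leave $\theta=(\theta_2,\dots,\theta_K)$ free. Then $\mu$ is nondegenerate whenever $\theta$ lies outside the zero set of a certain nonzero polynomial.*

*Proof.* The part of degree $k$ of the right side of (4) is $\operatorname{diag}(e^*)\theta_k(\zeta_s)$ plus terms polynomial in $\theta_2,\dots,\theta_{k-1}$. Here $\zeta_s=\xi_s-\sum_iw_iYb_i$, and $Yb_i\ne0$ because $\Lambda b_i\neq0$.

By homogeneity, any failure of (N1) or (N2) has a witness of one of the four types below. The first two are pairs $(\xi,\eta)$ with equal images. The third is a kernel vector $v$ of the differential at $\xi$. The fourth is a common zero $v$ in (N2).

| Witness | Dimension of the family | Degrees $k$ used | Functional $F(\psi)$ |
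|---|---|---|---|
| $\xi\ne\pm\eta$, $\lVert\xi\rVert^2+\lVert\eta\rVert^2=1$ | $2m-1$ | $2,\dots,K$ | $\psi(\xi_s)-\psi(\eta_s)$ |
| $\eta=-\xi$, $\lVert\xi\rVert=1$ | $m-1$ | $3,5,\dots,K$ | $2\psi(\xi_s)$ |
| $\lVert\xi\rVert=\lVert v\rVert=1$ | $2m-2$ | $2,\dots,K$ | $D\psi(\xi_s)v_s$ |
| $\lVert v\rVert=1$, index $i$ | $m-1$ | $2,\dots,K$ | $D\psi(-Yb_i)v_s$ |

For a fixed witness and a listed degree $k$, the failure imposes an equation
$$\Gamma(\Lambda-\nu I)^{-1}\operatorname{diag}(e^*)\,F(\theta_k)=\text{a function of }\theta_2,\dots,\theta_{k-1}. \tag{9}$$
Here $F$ acts componentwise. We have $\nu=kd$ in the first three rows and $\nu=d+(k-1)\lambda_i$ in the last.

In each row, $F(\ell^k)\neq0$ for some real linear form $\ell$. This is clear in the last three rows. In the first, the contrary would give $\ell(\xi_s-\eta_s)\,\ell(\xi_s+\eta_s)=0$ for every $\ell$, and so $\xi=\pm\eta$.

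The matrix in (9) has rank $p$. As $\theta_k$ varies, the values of the left side therefore span $\mathbb C^p$ over $\mathbb C$, so the left side has real rank at least $p$. Given the lower-degree terms, (9) thus confines $\theta_k$ to a set of codimension at least $p$.

For a fixed witness, the admissible $\theta$ consequently have codimension at least $p(K-1)\ge2m$ in rows one, three and four. In row two they have codimension at least $p(K-1)/2\ge m$. In every row this exceeds the dimension of the family of witnesses.

All the sets involved are semialgebraic. For such sets, the dimension of a fibred set is at most that of the base plus the largest fibre dimension, and projections do not increase dimension [17]. Hence the degenerate $\theta$ form a semialgebraic set of positive codimension. Such a set lies in an algebraic hypersurface. ∎

### B. Least-squares estimator

Given $n$, let $\hat x(0)$ be a measurably chosen minimizer of
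$$\sum_{k=0}^{n-1}|y_k-f(k\Delta;x_0)|^2\qquad\text{over }x_0\in\mathcal X.$$
Let $\hat x(t)$ be the solution of (2) starting there. This estimator does not use $\varepsilon$.

**Theorem 2.** *Assume (A1)–(A3), and let $\mu$ be nondegenerate. There is an $n$, independent of $\varepsilon$, such that for all $x(0)\in\mathcal X$, $t\ge0$ and $0<\varepsilon\le1$,*
$$\mathbb E\,\|\hat x(t)-x(t)\|\le C\big(\varepsilon^{1/K}e^{-dt}+\varepsilon e^{-\nu_0t}\big).$$
*In particular, $\mathcal R(\varepsilon,t)$ has exactly this order.*

*Proof.* We first invert the coefficients of (7), then recover them from samples, and finally pass to all of $\mathcal X$.

Define
$$T(\zeta)=\Big(w,\ \big(\Gamma\Psi_{j\beta}(\xi)w^\beta\big)_{2\le j+|\beta|\le K}\Big).$$
By (N1), $T$ is injective. Suppose that $\zeta\ne0$ and $DT(\zeta)v=0$. The first component gives $v\in V$. If $\xi\ne0$, then $v=0$ by (N1). If $\xi=0$, some $w_i$ is nonzero and $\Gamma\Psi_{1,l\mathbf 1_i}(v)w_i^l=0$ for all $l$, so $v=0$ by (N2).

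Put $\rho=\max(\|\zeta\|,\|\zeta'\|)$. On distinct pairs with $\rho=1$, the ratio $\|T(\zeta)-T(\zeta')\|/\|\zeta-\zeta'\|$ is bounded away from zero. Otherwise compactness would give either two distinct points with the same image, or a kernel vector of $DT$ at a point of the unit sphere. Each component of $T$ is homogeneous of degree at most $K$, so rescaling gives
$$\|T(\zeta)-T(\zeta')\|\ge c\,\rho^{K-1}\|\zeta-\zeta'\|\qquad(\rho\le1). \tag{10}$$

Now take solutions starting at $H(\zeta,\chi)$ and $H(\zeta',\chi')$. Expansion (7) contains $M=\binom{K+q+1}{q+1}-1$ exponentials. Let $Q$ be the Euclidean distance between the first $M$ noiseless samples of the two solutions. By (A2), the Vandermonde matrix of the sampled exponentials is invertible. Together with (A3) and Lemma 1, this gives
$$|\chi-\chi'|+\|T(\zeta)-T(\zeta')\|\le CQ+C\rho^K\|\zeta-\zeta'\|.$$
By (10), the last term can be absorbed on the left when $\rho$ is below some fixed $\rho_1>0$. Hence
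$$|\chi-\chi'|+|w-w'|+\rho^{K-1}\|\zeta-\zeta'\|\le CQ. \tag{11}$$
Since $\|\zeta-\zeta'\|\le2\rho$, it follows that $|\xi-\xi'|\le CQ^{1/K}$. Inserting these bounds in (6) yields
$$\|x(t)-x'(t)\|\le C\big(Q^{1/K}e^{-dt}+Qe^{-\nu_0t}\big)\qquad(t\ge0). \tag{12}$$

Choose $k_0$ so that every solution from $\mathcal X$ lies in the region $\|\zeta\|<\rho_1$ at time $k_0\Delta$, and put $n=k_0+M$. On $[0,k_0\Delta]$ the flow is uniformly bi-Lipschitz on $\mathcal X$. So (12) holds for any two solutions from $\mathcal X$, with a larger $C$ and with $Q$ computed from the first $n$ samples.

For the pair $(x,\hat x)$, the minimizing property gives $Q\le2\varepsilon(\sum_{k<n}|v_k|^2)^{1/2}$. Taking expectations in (12) and using Jensen's inequality completes the proof. ∎

Inequality (11) also gives
$$\mathbb E\,\|\hat x(0)-x(0)\|\le C\varepsilon\,\|z(0)-z^*\|^{1-K}.$$
The fractional exponent is therefore caused by reactors that start close to their operating point.

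### C. Limit on the convergence rate

For an observable linear system, one can have any exponential convergence rate together with an error linear in the noise. Say that a rate $\kappa>0$ is *achievable* if there are a constant $C$ and causal estimators, possibly depending on $\varepsilon$, such that
$$\mathbb E\,\|\hat x(t)-x(t)\|\le C\big(e^{-\kappa t}+\varepsilon\big)$$
for all $x(0)\in\mathcal X$, $t\ge0$ and $0<\varepsilon\le1$. Here $C$ may depend on $\kappa$.

**Corollary 1.** *Under (A1)–(A3), every achievable rate satisfies*
$$\kappa\le\kappa^*=\frac{K}{K-1}\,d=\Big(1+\frac1{2\lceil m/p\rceil}\Big)d.$$
*If $\mu$ is nondegenerate, then $\kappa^*$ is achievable.*

*Proof.* Take $\varepsilon=e^{-\kappa t}$ in Theorem 1 and let $t\to\infty$. This gives $\kappa\le d+\kappa/K$.

Conversely, use the estimate $x^*$ until $n$ samples are available, and the estimator of Theorem 2 afterwards. Young's inequality gives $\varepsilon^{1/K}e^{-dt}\le\varepsilon+e^{-\kappa^*t}$. ∎

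## VI. Results for Monod kinetics

Proposition 1 does not cover any particular parametric family, so we check the standard one directly. Take $p=q=1$, positive uptake coefficients, and
$$\mu(s)=\mu_{\max}\prod_{i=1}^m\frac{s_i}{k_i+s_i}.$$
Then $K=2m+1$. Introduce the dimensionless parameters
$$u_i=\frac{s_i^*}{k_i+s_i^*}\in(0,1),\qquad n_i=1-\frac{s_{{\rm in},i}}{s_i^*}<0\qquad(1\le i\le m).$$

**Proposition 2.** *Assume (A2); conditions (A1) and (A3) hold automatically here. If $m=1$, the law is nondegenerate. If $m=2$, it is nondegenerate whenever $(u_1,u_2,n_1,n_2)$ lies outside the zero set of a certain nonzero polynomial. The optimal exponents are then $1/3$ and $1/5$, and the fastest achievable rates are $3d/2$ and $5d/4$.*

*Proof.* Use the coordinates $a_0=e/e^*-1$ and $a_i=s_i/s_i^*-1$, the time unit $1/d$, and the normalized rate $R=r/r(z^*)$. These rescalings preserve (N1) and (N2). They give $d=1$, $N=(1,n_1,\dots,n_m)^\top$ and
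$$R(a)=(1+a_0)\prod_{i=1}^m\frac{1+a_i}{1+u_ia_i},\qquad \lambda=-\sum_{i=1}^m(1-u_i)n_i>0.$$

*Condition (N2).* Suppose that $v\in V$ and $\Psi_{1l}(v)=0$ for $1\le l\le K-1$. Differentiate (4) in the direction $v$ at $\zeta=Nw$. This gives $DR(N\varphi)v=O(\varphi^K)$, where $\varphi=w+\Psi(Nw)$. On the other hand,
$$\frac{DR(N\varphi)v}{R(N\varphi)}=\frac{v_0}{1+\varphi}+\sum_{i=1}^m\frac{(1-u_i)v_i}{(1+n_i\varphi)(1+u_in_i\varphi)}.$$
Over a common denominator, the numerator has degree at most $2m<K$, so it vanishes identically. If the $2m+1$ numbers $1,n_i,u_in_i$ are distinct, inspecting the poles gives $v=0$. They are always distinct for $m=1$, and distinct outside a hypersurface for $m=2$.

*Condition (N1) for $m=1$.* At $\xi=(u_1-1,1)$, recursion (5) gives
$$P_2=-\frac{1-u_1}{\lambda-2},\qquad P_3=-\frac{(1-u_1)(\lambda+1+u_1)}{(\lambda-2)(\lambda-3)}\ne0.$$
A nonzero cubic form on a real line satisfies (N1).

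*Condition (N1) for $m=2$: reduction to one parameter value.* Recursion (5) defines $P_2,\dots,P_5$ for all complex $(u_1,u_2,n_1,n_2)$ with $\lambda\notin\{2,3,4,5\}$. Let $\mathcal G$ be the set of these parameters for which (N1) holds on the complexification $\mathbb C^2$ of $V$.

Membership in $\mathcal G$ means that the polynomials $(P_k(\xi+\tau v)-P_k(\xi))/\tau$ have no common zero with $v\ne0$ and $(\xi,\tau)\ne0$. So $\mathcal G$ is constructible, by Chevalley's theorem. It is also open in the usual topology, since by homogeneity one may restrict to the compact set $|v|=1$, $|\xi|^2+|\tau|^2=1$. A nonempty open constructible set contains the complement of a hypersurface. It therefore suffices to find one point of $\mathcal G$, which need not be physical or satisfy (A2).

Take $u_1=u_2=0$ and $N=(1,\omega,\omega^2)^\top$, where $\omega$ is a primitive cube root of unity. Then $\lambda=1$. Parametrize the complexified $V$ by $a_j=\omega^j\xi_1+\omega^{2j}\xi_2$. We get
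$$R(\xi+N\varphi)=1+(\xi_1+\varphi)^3+\xi_2^3-3\xi_2(\xi_1+\varphi),$$
and (5) becomes
$$\begin{aligned}
P_2&=3\xi_1\xi_2, & -2P_3&=\xi_1^3+\xi_2^3-3\xi_2P_2,\\
P_4&=\xi_2P_3-\xi_1^2P_2,\quad & -\tfrac43P_5&=\xi_1^2P_3+\xi_1P_2^2-\xi_2P_4.
\end{aligned} \tag{13}$$

*Points with $P_2=0$.* Here $P_3=0$ only at the origin. Elsewhere, the relations for $P_4$, $P_5$ and $P_3$ determine $\xi_2$, $\xi_1^2$ and $\xi_1^3$ in turn, and hence the point. For a kernel vector $v$, differentiating the relations for $P_4$, $P_2$ and $P_3$ gives $v_2=0$, $\xi_2v_1=0$ and $\xi_1^2v_1=0$. Thus $v=0$.

*Points with $P_2\neq0$.* After a common rescaling, two distinct points with the same image have the form $(X/\tau,\tau)$ and $(X\tau,1/\tau)$, with $X\ne0$ and $\tau^2\ne1$. Then $P_2=3X$. Put $S=\tau+1/\tau$. Subtracting the relations (13) at the two points and dividing by $\tau-1/\tau$ gives
$$(X^3-1)(S^2-1)+9X=0,\qquad P_3=-3X^3S,\qquad X^2SP_3+9X^3+P_4=0. \tag{14}$$
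Adding the relations for $P_3$, and those for $P_4$, gives
$$-4P_3=S\big[(X^3+1)(S^2-3)-9X\big],\qquad 2P_4=SP_3-3X^3(S^2-2). \tag{15}$$
A kernel vector at a point $(X,1)$ must be proportional to $(X,-1)$. It leads to the same equations with $S=2$, so it suffices to show that (14)–(15) have no solution with $X\neq0$.

The second equations of (14) and (15) give $P_4=-3X^3(S^2-1)$. The last equation of (14) then gives $S^2(1+X^2)=4$, so $S\neq0$. Eliminating $S^2$ from the first equations of (14) and (15), we obtain
$$X^5-12X^3-X^2-9X+3=0,\qquad 15X^5+20X^3+3X^2+9X-1=0.$$
Modulo 3, these polynomials are $X^2(X-1)^3$ and $-(X+1)^3$, which are coprime. The first polynomial is monic, so by Gauss's lemma the two are coprime over $\mathbb Q$. They have no common root, and $\mathcal G$ is nonempty. ∎

## VII. Conclusions

We determined the order of the best worst-case error for estimating a consortium from fluorescence, under (A1)–(A3) and for generic growth laws. The lower bound needs no genericity. Fluorescence does reveal the conservation variables, but only through harmonics of the transient, and the order needed is set by the number of substrates per colour.

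If the error must stay linear in the noise, no estimator converges more than 50% faster than the open-loop detector of [1]. With two substrates and one colour the limit is 25%. In that case, the optimal error at a fixed time decreases only as the inverse tenth root of the number of replicate measurements.

We have not treated resonant steady states or time-varying dilution, and our constants are not explicit. For the product Monod law with $m\ge3$, Theorem 1 applies under (A2), but we have not proved that its exponent $1/(2m+1)$ is attained. It also remains open whether a recursive filter can replace the nonconvex least-squares step.
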